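# The Horizon Dependence of Scenario-Based Predictive Control with Uncertain Dynamics of Fixed Order

Claude

*Autonomous unpublished manuscript*

**Abstract –** This paper studies how the number of scenarios in robust model predictive control must grow with the horizon $N$. The standard prescription is linear in $N$. We consider the finite-horizon problem for linear plants with a constant uncertain parameter and no additive disturbance. The uncertain dynamics are stable, have order $\nu$ and bounded gain, and are driven by a fixed number of bounded signals. The constraints are Lipschitz, and must hold over the whole horizon up to a fixed tolerance. If the uncertain dynamics start at rest, a number of scenarios of order

$$\frac{N^{1-2^{-k}}(\ln N)^{\nu-2k}+\ln\beta^{-1}}{1-p},\qquad k=\lfloor \nu/2\rfloor,$$

gives reliability $p$ with confidence $1-\beta$. For small tolerance, $1-p$ and $\beta$, we construct robustly feasible problems on which every sample-based design rule needs this many scenarios. Thus one, two and three uncertain resonances cost $N^{1/2}$, $N^{3/4}$ and $N^{7/8}$ scenarios in the worst case. For any initial state with bounded free response, the growth remains sublinear.

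## 1 Introduction

Model Predictive Control (MPC) chooses each input by optimizing a plan for the next $N$ steps, that is, by solving a finite-horizon optimal control problem (FHOCP). When the plant depends on an unknown constant parameter, Calafiore and Fagiano [1] impose the constraints of the FHOCP on $M$ sampled plants, called scenarios. With $m$ inputs, the theory of random convex programs [2], [3] shows that $M$ of order $(mN+\ln\beta^{-1})/(1-p)$ is enough: with confidence $1-\beta$, the plan meets all constraints, up to its optimized slack, on a set of plants of probability $p$. Every scenario contributes $N$ stages of constraints, so the size of the program is quadratic in $N$. We ask how far this growth can be reduced.

The bound of [2] is exact for general convex programs, so an improvement must use structure. For uncertainty that is independent over time, [4] obtains a sample size free of $N$ by certifying only the first predicted step. The structural bounds of [5] are proportional to the number of constraint rows, hence to $N$ when all steps are certified jointly. The bounds of [6], [7] use the observed number of decisive scenarios, but do not limit that number in advance. In [8], the samples determine a box around the parameter, and a robust problem is solved over the box. That problem can be infeasible even when the true robust problem is feasible.

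Closest to our approach is the work of Luedtke and Ahmed [9], who allow a tolerance in Lipschitz constraints and cover the decision space by a finite net. For the FHOCP this again gives order $N$. Covering the plants instead (see [10], [11] for the entropy and learning dimensions of classes of linear systems) does not help, since a single lightly damped mode already has order $N$ distinguishable frequencies.

We show that, with a fixed tolerance and under the boundedness assumptions of Section 2, the worst-case growth is sublinear and is governed by the order $\nu$ of the uncertain dynamics. When these start at rest, it is

$$\Psi_\nu(N)\doteq N^{\mu_k}(\ln N)^{\nu-2k},\qquad \mu_k\doteq1-2^{-k},\quad k=\lfloor\nu/2\rfloor .$$

| $\nu$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\Psi_\nu(N)$ | $\ln N$ | $N^{1/2}$ | $N^{1/2}\ln N$ | $N^{3/4}$ | $N^{3/4}\ln N$ | $N^{7/8}$ |

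The upper bound (Theorem 3.1) holds for every admissible plan that satisfies the sampled constraints, and the poles may lie arbitrarily close to the unit circle. The lower bound (Theorem 4.1) holds for every rule that learns about the distribution only through samples. Its plant includes a known signal generator whose order grows with $N$. Section 5 gives a version with $2\nu+4$ states in total, for rules that satisfy the sampled constraints exactly.

The exponent has a simple origin. Resonators with memory $T$ resolve about $T$ frequencies. A bounded signal can excite only a few of these at once, and needs about $T$ steps for each. The hardest case therefore has $\sqrt N$ frequencies, each occupying a window of $\sqrt N$ steps. The remaining modes repeat this pattern inside every window, which gives $\Psi_\nu(N)\approx\sqrt N\,\Psi_{\nu-2}(\sqrt N)$.

The proofs use several classical tools: Takenaka–Malmquist expansions [12], an inequality of large-sieve type [13], superimposed codes [14], quantitative equidistribution on tori [15], and the sampling argument of [16].

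## 2 Problem formulation

Consider the model of [1] without additive disturbance,

$$x_{t+1}=A(\theta)x_t+B(\theta)u_t,\qquad u_t=K_fx_t+v_t, \tag{1}$$

where $\theta$ is constant in time and has distribution $\mathbb P$. The state $x_0$ and the horizon $N\ge3$ are given. A *plan* is a sequence $\mathcal V=(v_0,\dots,v_{N-1})$, and a set of *admissible* plans is fixed. Let $g(\mathcal V,\theta)$ be the maximum of zero and of all entries of the state, input and terminal constraint functions

$$f_X(x_t,\theta)\ \ (0<t<N),\qquad f_U(u_t,\theta)\ \ (0\le t<N),\qquad f_{X_f}(x_N).$$

We assume that $g$ is measurable in $\theta$. The scenario FHOCP of [1] draws independent samples $\theta^{(1)},\dots,\theta^{(M)}$ from $\mathbb P$, and minimizes a nonnegative cost plus a penalty $\alpha q$ on a slack $q$, subject to

$$g(\mathcal V,\theta^{(i)})\le q,\qquad i=1,\dots,M. \tag{2}$$

The *reliability with tolerance* $\eta$ is

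$$R_\eta(\mathcal V,q)\doteq\mathbb P\{\theta:\ g(\mathcal V,\theta)\le q+\eta\}.$$

**Assumption 1** *(Uncertain dynamics of order $\nu$)* Each admissible plan determines a signal $w_0,\dots,w_N\in[-1,1]^\ell$ that does not depend on $\theta$. Each $\theta$ determines a real system

$$\zeta_{t+1}=A_\theta\zeta_t+B_\theta w_t,\qquad y_t=C_\theta\zeta_t+D_\theta w_t,\qquad \zeta_t\in\mathbb R^\nu, \tag{3}$$

its initial state $\zeta_0$, and three $G$-Lipschitz functions $F^0_\theta,F^1_\theta,F^2_\theta$, such that

$$g(\mathcal V,\theta)=\max\Big\{F_\theta^0(y_0),\ \max_{0<t<N}F_\theta^1(y_t),\ F_\theta^2(y_N)\Big\}.$$

The matrix $A_\theta$ is Schur stable, the $H_\infty$ norm of (3) is at most $1$, and $\|C_\theta A_\theta^t\zeta_0\|\le1$ for all $t\ge0$. Norms are Euclidean. ∎

**Assumption 2** *(Start at rest)* For every $\theta$, $\zeta_0=0$. ∎

**Remark 2.1** *(Two standard cases)* Suppose first that the whole plant is uncertain, with $n$ states, and that admissible plans have entries in $[-1,1]$. Let $A+BK_f$ be Schur stable and the constraint functions be 1-Lipschitz. Let both the gain from $v$ to $(x,u)$ and the free response of $(x,u)$ be at most $G$. Then Assumption 1 holds with $\nu=n$, $w=v$ and $y=(x,u)/G$. If $x_0$ is, for each $\theta$, an equilibrium under some constant correction in $[-1,1]^m$, then taking $\zeta=x-x_0$ and $w=(v,1)$ also gives Assumption 2, with $G$ multiplied by a constant depending on $m$.

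The second case is a known plant of any order, with bounded outputs, connected in parallel with $\nu$ uncertain modes of bounded gain. Here $w$ collects the inputs and the nominal outputs. ∎

## 3 A sublinear sample size for the scenario FHOCP

**Theorem 3.1** *(Sufficient number of scenarios)* Let Assumption 1 hold, and let $\eta>0$, $p,\beta\in(0,1)$ and $k=\lfloor\nu/2\rfloor$. There is a constant $C$, depending only on $\nu$, $\ell$ and $G/\eta$, with the following properties.

**(a)** If Assumption 2 holds and

$$M\ge\frac{C\,\Psi_\nu(N)+\ln\beta^{-1}}{1-p},$$

then, with probability at least $1-\beta$, every admissible $\mathcal V$ and every $q$ that satisfy (2) have $R_\eta(\mathcal V,q)\ge p$.

**(b)** Without Assumption 2, the same holds with $\Psi_\nu(N)$ replaced by $N^{1-2^{-(k+1)^2}}$. ∎

**Remark 3.1** *(Scope)* The theorem is a counterpart of [1, Proposition 3.1]. It concerns the constraints along a plan computed at a given state, and makes no claim about the cost or the receding-horizon loop. The constant produced by the proof is very large, so the result identifies a growth rate and is not a practical recipe for $M$. We do not claim that the exponent in (b) is sharp. ∎

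The proof assigns to every plan a short description that determines $g(\mathcal V,\theta)$ approximately, for all $\theta$ at once.

### 3.1 Properties of filtered signals

In this section, $C$ and $c$ denote positive constants that depend only on $\nu,k,\ell$ and the accuracy $\delta\in(0,1/8]$. They may change from line to line. For a vector, $|\cdot|$ is the largest modulus of its entries. Signals are extended by zero outside their domain.

Let $z$ be the unit delay. For $a$ in the open unit disc $\mathbb D$, define the filter

$$\mathcal K_a=\frac{(1-|a|)z}{1-az},\qquad\text{that is,}\qquad(\mathcal K_aw)_{t+1}=a(\mathcal K_aw)_t+(1-|a|)w_t,\quad(\mathcal K_aw)_0=0.$$

Write $\|\cdot\|_1$ for the sum of the moduli of the coefficients of a series, so that $\|\mathcal K_a\|_1=1$. The identity

$$\frac1{1-az}-\frac1{1-a'z}=\frac{(a-a')z}{(1-az)(1-a'z)} \tag{4}$$

shows that, for $a,a'\in\mathbb D$,

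$$|a-a'|\le\sigma(1-|a|)\quad\Longrightarrow\quad\|\mathcal K_a-\mathcal K_{a'}\|_1\le2\sigma,\qquad\sup_{t\ge0}|a^t-a'^t|\le\sigma. \tag{5}$$

**Lemma 3.1** *(Modal form)* For each system (3) as in Assumption 1, there is a set $\Pi\subset\mathbb D$ of $k'$ nonreal points and at most $\nu-2k'$ real points such that

$$\Big\|y_t-Dw_t-\operatorname{Re}\sum_{a\in\Pi}\big(R_a(\mathcal K_aw)_t+c_aa^t\big)\Big\|\le\delta \tag{6}$$

for all $t$ and all $w$ with values in $[-1,1]^\ell$. The coefficients $D,R_a,c_a$ do not depend on $w$ and have norm at most $C$. If $\zeta_0=0$, then all $c_a$ vanish.

*Proof.* Let $a_1,\dots,a_\nu$ be the eigenvalues of $A_\theta$, and put

$$b_a=\frac{z-\bar a}{1-az}=-\bar a+(1+|a|)\mathcal K_a .$$

Then $|b_a|=1$ on the unit circle and $\|b_a\|_1\le3$.

The transfer matrix $H(z)$ is a polynomial of degree at most $\nu$ divided by $\prod_i(1-a_iz)$. The function $(H-H(\bar a_1))/b_{a_1}$ has the same form, with $a_1$ removed and $\nu-1$ in place of $\nu$, and its $H_\infty$ norm is at most $2$. Iterating,

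$$H=\sum_{j=0}^\nu H_j\,b_{a_1}\cdots b_{a_j},\qquad\|H_j\|\le2^j, \tag{7}$$

with constant matrices $H_j$.

The generating function $Y(z)$ of the free response has the same denominator, a numerator of degree less than $\nu$, and coefficients of norm at most $1$. The vector $c_1=(1-|a_1|^2)Y(\bar a_1)$ has norm at most $2$, and $Y-c_1/(1-a_1z)$ vanishes at $\bar a_1$. Dividing this difference by $b_{a_1}$ gives a function of the same form with $a_1$ removed. Its coefficients have norm at most $9$, because $1/b_{a_1}=\overline{b_{a_1}}$ on the circle. Hence

$$Y=\sum_{j=1}^\nu c_j\,\frac{b_{a_1}\cdots b_{a_{j-1}}}{1-a_jz},\qquad\|c_j\|\le2\cdot9^{j-1}. \tag{8}$$

We now separate the poles, keeping $H_j$ and $c_j$ fixed. Let $\sigma>0$ be small. Replace each conjugate pair with $|\operatorname{Im}a|<\sigma(1-|a|)$ by two copies of $\operatorname{Re}a$. Then take the real poles and the remaining pairs one at a time, and push each radially outward, lowering $\ln(1-|a|)$ by at most $\sigma$. A pole at zero moves along the real axis. Choose each push so that the new value of $\ln(1-|a|)$ differs from all earlier ones by at least $\sigma/(2\nu)$. This is possible because the excluded values have total length less than $\sigma$.

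By (5), the output defined by (7) and (8) changes by at most $\sigma$ times a constant depending on $\nu$ and $\ell$. Fix $\sigma$ so that this is at most $\delta$. Any two of the new poles, including conjugate ones, satisfy

$$|a-a'|\ge c\max(1-|a|,1-|a'|).$$

By (4),

$$\mathcal K_a\mathcal K_{a'}=\frac{(1-|a'|)\mathcal K_a-(1-|a|)\mathcal K_{a'}}{a-a'},\qquad\frac{\mathcal K_a}{1-a'z}=\frac{1-|a|}{a-a'}\Big(\frac1{1-az}-\frac1{1-a'z}\Big).$$

Thus (7) is a combination of $1$ and the $\mathcal K_a$, and (8) is a combination of the $1/(1-az)$, with coefficients of norm at most $C$. Since $y$ and $w$ are real, we may take real parts and merge conjugate terms. ∎

For a signal $w:\{0,\dots,L-1\}\to[-1,1]^\ell$, a set $E$ of its instants and $\mathbf a\in\mathbb D^k$, define the *response set*

$$S(w,E;\mathbf a)=\big\{\big(w_t,(\mathcal K_{a_1}w)_t,\dots,(\mathcal K_{a_k}w)_t\big):t\in E\big\}.$$

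This set records which values occur, but not when they occur.

A *$\delta$-code* assigns to each pair $(w,E)$ a word from a finite list. The word does not depend on $\mathbf a$. For every $\mathbf a$, the word and $\mathbf a$ together must determine a set within Hausdorff distance $\delta$ of $S(w,E;\mathbf a)$, which is empty exactly when $E$ is empty. The *size* of the code is the natural logarithm of the number of words. Since $\delta$ is arbitrary, it suffices below to achieve an error of a fixed multiple of $\delta$.

**Lemma 3.2** *(Coding the response sets)* For all $k\ge0$, $\ell$, $\delta$ and $L\ge1$, there is a $\delta$-code of size at most $CL^{\mu_k}$.

*Proof.* We use induction on $k$, for all $\ell,\delta,L$ simultaneously. For $k=0$, record which cells of a fixed grid contain some $w_t$ with $t\in E$.

Let $k\ge1$ and $\mu=\mu_{k-1}$. After permuting the poles, $|a_1|\ge|a_i|$ for all $i$. The pole $a_1$ lies in one of the rings

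$$\frac1{2T}<1-|a|\le\frac1T,\qquad T=1,2,4,\dots$$

If $T>L/\delta$, then $|(\mathcal K_{a_1}w)_t|\le\delta$ throughout. This case is settled by recording the order-$(k-1)$ word of $(w,E)$. For each ring with $T\le L/\delta$, we append the data described below.

Let $\mathcal N_T$ be a maximal subset of the ring with mutual distances at least $\delta/T$. It has $P\le CT$ points. By (5), replacing $a_1$ by the nearest $a\in\mathcal N_T$ causes an error of at most $4\delta$.

Cut time into at most $CL/T$ consecutive blocks of length $T$, the last possibly shorter. Call $a\in\mathcal N_T$ *active* in a block if $|(\mathcal K_aw)_t|>\delta$ at some instant of that block.

**I. Few poles are active in a block.** Fix $t$ and one component of $w$, and let $U(z)=\sum_{i\ge0}w_{t-1-i}z^i$, so that $(\mathcal K_aw)_t=(1-|a|)U(a)$. The open discs of radius $\delta/(2T)$ about the points of $\mathcal N_T$ are disjoint. They lie in the region $1-2/T\le|z|\le1-1/(4T)$, which has area at most $4\pi/T$.

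By Parseval's identity, the mean of $|U|^2$ over each circle $|z|=\rho$ in this region is at most $4T$. The integral of $|U|^2$ over the region is therefore at most $16\pi$. Since $|U(a)|^2$ is at most its mean over the disc about $a$, we obtain

$$\sum_{a\in\mathcal N_T}|(\mathcal K_aw)_t|^2\le64\ell/\delta^2\qquad\text{for all }t. \tag{9}$$

The modulus of a filter output falls by at most $2/T$ per step. An active pole thus has output at least $\delta/2$ during at least $\delta T/4$ of the $2T$ instants that begin with the block. Summing (9) over these instants shows that at most $s=\lceil2^{11}\ell/\delta^5\rceil$ poles are active in each block.

**II. Blocks in which $a$ is active.** Let $n_a$ be the number of these blocks. By Step I, $\sum_an_a\le Q$ for a fixed integer $Q\le CL/T$. Put $W=\lceil2\ln(2/\delta)\rceil$, and consider the signal

$$(w,\operatorname{Re}\mathcal K_aw,\operatorname{Im}\mathcal K_aw),$$

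which has values in $[-1,1]^{3\ell}$. Copy from it each block where $a$ is active, together with the preceding $WT$ instants, padding with zeros where necessary. Concatenate the copies into a signal of length $L_a=(W+1)Tn_a$. In the final block of each copy, mark the instants that came from $E$.

Record the vector $(n_a)$ and, for each $a$ with $n_a>0$, the order-$(k-1)$ word of the new signal and its marked set. For $i\ge2$ we have $1-|a_i|>1/(2T)$. At a marked instant, concatenation therefore changes the output of $\mathcal K_{a_i}$ by at most $2|a_i|^{WT}\le\delta$. The recorded word determines, within $2\delta$, the part of $S(w,E;a,a_2,\dots,a_k)$ that comes from the active blocks.

To bound the size, put $\lambda_T=\min(T,L/T)$. At most $C\lambda_T$ poles have $n_a>0$, and $\sum_aL_a\le CL$. By concavity, their words have total size at most

$$C\sum_{a:\,n_a>0}L_a^\mu\le C\lambda_T^{1-\mu}L^\mu .$$

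The vector $(n_a)$ adds at most

$$\ln\binom{P+Q}{P}\le5\min(P,Q)^{3/4}\max(P,Q)^{1/4}\le C\lambda_T^{1/2}L^{1/4}.$$

Here we used $\binom{P+Q}{P}\le(e(1+Q/P))^P$, its symmetric version, and $\ln(1+x)\le4x^{1/4}$. The numbers $\lambda_T$ decrease geometrically on both sides of $T=\sqrt L$. The sum over all rings is therefore at most

$$C\big(L^{(1+\mu)/2}+L^{1/2}\big)\le CL^{\mu_k}.$$

**III. Blocks in which $a$ is inactive.** There are sets $\mathcal G_1,\dots,\mathcal G_J\subseteq\mathcal N_T$, with $J\le C\ln(P+1)$, having the following property. For every pole $a$ and every set of at most $s$ other poles, some $\mathcal G_j$ contains $a$ and none of the others. Indeed, a uniformly random subset meets one such requirement with probability at least $2^{-s-1}$, and there are at most $(P+1)^{s+1}$ requirements, so a union bound applies. Fix such a family.

Let $E_j$ consist of the instants of $E$ in blocks where no member of $\mathcal G_j$ is active. Record the order-$(k-1)$ word of each $(w,E_j)$. By Step I,

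$$\bigcup_{j:\,a\in\mathcal G_j}E_j=\{t\in E:\ a\text{ is inactive in the block of }t\}.$$

On this set $|(\mathcal K_aw)_t|\le\delta$, so the recorded words determine the remaining part of the response set within $2\delta$. Their total size over all rings is at most $CL^\mu\ln^2(2L)\le CL^{\mu_k}$. ∎

The next lemma is needed only for statement (b). Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

**Lemma 3.3** *(Free oscillations)* Append to each point of the response set the phases $t\varphi\in\mathbb T^k$, where $a_i=|a_i|e^{\mathrm i\varphi_i}$. The enlarged sets have a $\delta$-code of size at most $CL^{1-2^{-k(k+2)}}\ln^2(2L)$.

*Proof.* **I. Phases without filters.** We first code the sets $\{(w_t,t\varphi):t\in E\}$, for $\varphi\in\mathbb T^k$, with size $CL^{\mu_k}\ln(2L)$. We use induction on $k$, the case $k=0$ being as before. After splitting $E$ according to the grid cell of $w_t$, we may ignore $w$. If $E$ has at most $L^{\mu_k}$ elements, list them. Assume from now on that it has more.

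Fix a real trigonometric polynomial on $\mathbb T^k$ that has positive mean and is negative outside the $\delta$-ball about zero. If $\{t\varphi:t\in E\}$ is not $\delta$-dense, some translate of this polynomial is negative on the whole set. Hence

$$\Big|\sum_{t\in E}e^{\mathrm it\,h\cdot\varphi}\Big|\ge c\,\#E\qquad\text{for some }h\in\mathbb Z^k,\ 0<|h|\le C.$$

Take a uniform grid on $\mathbb T$, with between $L$ and $CL$ points, fine enough that the grid point $\xi$ nearest to $h\cdot\varphi$ is within $\min(\delta,c/2)/L$ of it. Then $|\sum_{t\in E}e^{\mathrm it\xi}|\ge c\,\#E/2$. By Parseval's identity, at most $CL/\#E\le CL^{2^{-k}}$ grid points satisfy this inequality. List them.

Fix a listed $\xi$ and one of the vectors $h$, say with $h_k\ne0$. The solutions of $h\cdot\varphi=\xi$ are

$$\varphi_i=h_k\psi_i\ \ (i<k),\qquad\varphi_k=\xi_j-\sum_{i<k}h_i\psi_i,\qquad\xi_j=\frac{\xi+2\pi j}{h_k},$$

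where $\psi\in\mathbb T^{k-1}$ and $0\le j<|h_k|$. For these solutions, $t\varphi$ is a $C$-Lipschitz function of $(t\xi_j,t\psi)$. For every $\xi,h,j$, record the order-$(k-1)$ word of the signal $(\cos t\xi_j,\sin t\xi_j)$ and the set $E$, with accuracy $\delta/C$. The total size is at most $CL^{2^{-k}+\mu_{k-1}}\ln(2L)=CL^{\mu_k}\ln(2L)$.

If $\varphi$ is within $\delta/L$ of one of these solution sets, the corresponding word determines $\{t\varphi:t\in E\}$ within $2\delta$. Otherwise that set is $\delta$-dense, and we return the whole torus.

**II. Adding the filters.** Put $\tau=2^{-k}$ and $s_j=\tau\,(\tau/(1+\tau))^j$. We show by induction on $j$ that all $k$ phases, together with $j$ of the filter outputs, can be coded with size $CL^{1-s_j}\ln^2(2L)$. Step I is the case $j=0$. For $j\ge1$, let $T_0=L^{s_{j-1}/(1+\tau)}$.

Suppose that one of the $j$ poles has $1-|a|\ge1/T_0$. Its output is approximated by that of one of the at most $CT_0$ points of $\bigcup_{T\le T_0}\mathcal N_T$. For each such point, adjoin its output to $w$ and record the word for $j-1$ filters. The size is at most $CT_0L^{1-s_{j-1}}\ln^2(2L)$.

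Otherwise, cut time into blocks of length $\lceil\delta T_0\rceil$. In a block starting at $t_0$, each of the $j$ outputs satisfies

$$\big|(\mathcal K_{a_i}w)_t-e^{\mathrm i(t-t_0)\varphi_i}(\mathcal K_{a_i}w)_{t_0}\big|\le2\delta .$$

For each block, record its word from Step I. For every ring with $T\le L/\delta$, also record the points of $\mathcal N_T$ whose output at $t_0$ exceeds $\delta$, and these outputs to accuracy $\delta$. By (9) there are at most $C$ such points per ring, so this adds $C\ln^2(2L)$ per block. It determines $(\mathcal K_aw)_{t_0}$ within $5\delta$ for every $a\in\mathbb D$. The size over all blocks is at most $CLT_0^{-\tau}\ln^2(2L)$.

We record the data for both cases. Both size bounds equal $CL^{1-s_j}\ln^2(2L)$. Finally, $s_k\ge2^{-k(k+2)}$. ∎

### 3.2 Proof of Theorem 3.1

**Preliminaries.** Suppose that the admissible plans can be divided into at most $e^Z$ classes, such that any two plans in a class satisfy

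$$|g(\mathcal V,\theta)-g(\mathcal V',\theta)|\le\eta/2\qquad\text{for all }\theta. \tag{10}$$

We show, by a finite-net argument as in [9], that $M\ge(Z+\ln\beta^{-1})/(1-p)$ then suffices.

Choose a representative $\mathcal V'$ of each class, and let $q'$ be the least number with $\mathbb P\{g(\mathcal V',\theta)\le q'\}\ge p$. The probability that every scenario has $g(\mathcal V',\theta^{(i)})<q'$ is at most $p^M$. Outside an event of probability $e^Zp^M\le\beta$, this happens for no class. If $\mathcal V$ belongs to the class of $\mathcal V'$ and satisfies (2), then (10) gives $q\ge q'-\eta/2$. A second use of (10) gives $g(\mathcal V,\theta)\le q'+\eta/2\le q+\eta$ with probability at least $p$.

Real poles are handled by a grid. Take the numbers $\pm(1-(1-\delta)^i)$, for $i=0,1,\dots$, up to the first $i$ with $(1-\delta)^i\le\delta/N$. There are at most $C\ln N$ of them. For every real $a\in\mathbb D$, some grid point reproduces both $(\mathcal K_aw)_t$ and $a^t$ within $2\delta$ for $t\le N$. Between the extreme grid points this follows from (5). Beyond them, both filter outputs are at most $\delta$, and the two poles differ by at most $\delta/N$.

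**Proof of statement (a).** Apply Lemma 3.1 with accuracy $\min\{1/8,\eta/(8G)\}$, which fixes the bound on its coefficients. For every $k'\le k$ and every choice of $\nu-2k'$ real grid points, adjoin the corresponding filter outputs to $w$. Record the words of Lemma 3.2, of order $k'$, for this signal and the three sets $\{0\}$, $\{1,\dots,N-1\}$ and $\{N\}$. The total size is

$$Z\le C\sum_{k'=0}^kN^{\mu_{k'}}(\ln N)^{\nu-2k'}\le C\Psi_\nu(N).$$

For each $\theta$, the approximation to $y_t$ in (6) is a Lipschitz function of $w_t$ and the filter outputs, with a constant independent of $\theta$. The maximum of a Lipschitz function over a set is Lipschitz in the Hausdorff distance. If the accuracy of the grid and of the codes is small enough in terms of $\nu$, $\ell$ and $G/\eta$, the recorded words therefore determine $g(\mathcal V,\theta)$ within $\eta/4$ for every $\theta$. Plans with the same words satisfy (10).

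**Proof of statement (b).** Now (6) also contains the terms $a^t=|a|^te^{\mathrm it\arg a}$. In addition to the signals used in (a), adjoin the powers of the grid points that approximate the real poles and the moduli of the nonreal poles. There are at most $C(\ln N)^\nu$ choices in all. Using Lemma 3.3 in place of Lemma 3.2 gives

$$Z\le CN^{1-2^{-k(k+2)}}(\ln N)^{\nu+2}\le CN^{1-2^{-(k+1)^2}}.\qquad∎$$

## 4 A matching lower bound

A *design rule* is any map, possibly randomized, from $M$ scenarios to a plan. It may know the entire family of plants and constraints, but not $\mathbb P$.

**Theorem 4.1** *(Necessary number of scenarios)* For each $\nu\ge1$ there are $c>0$ and $N_0$ with the following property. For every $N\ge N_0$ there is a finite family of single-input plants, with constraints and an initial state, that satisfies Assumptions 1 and 2 with $\ell=\nu+3$ and $G=\nu+2$. It also satisfies Assumptions 1–4 of [1]. If $p\in[7/8,1)$, $\beta\in(0,1/8]$ and

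$$M\le c\,\frac{\Psi_\nu(N)+\ln\beta^{-1}}{1-p},$$

then for every design rule there is a distribution $\mathbb P$ on the family such that:

**(a)** some admissible plan has $g(\mathcal V,\theta)=0$ on the whole support of $\mathbb P$;

**(b)** with probability greater than $\beta$, the plan returned by the rule has $\mathbb P\{\theta:g(\mathcal V,\theta)\ge1/6\}>1-p$. ∎

**Remark 4.1** *(Consequence for the scenario FHOCP)* Statement (b) gives $R_\eta(\mathcal V,q)<p$ whenever $q+\eta<1/6$. In the scenario FHOCP, the optimal penalty $\alpha q^*$ is at most the cost of the plan in (a), so $q^*<1/24$ for large $\alpha$. For $\eta\le1/8$, Theorem 3.1(a) is therefore sharp in $N$, $p$ and $\beta$ simultaneously, up to a constant factor, in the range of Theorem 4.1. ∎

The construction uses a signal that excites many banks of filters, each at its own test instant. Put $d=\lceil\nu/2\rceil$. A *bank* is a system

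$$\zeta^i_{t+1}=a_i\zeta^i_t+(1-|a_i|)r^i_t,\qquad a_i\in\mathbb D,\quad i=1,\dots,d. \tag{11}$$

All quantities are complex, except that $a_1$, $r^1$ and $\zeta^1$ are real when $\nu$ is odd. A bank thus has real order $\nu$. If its inputs and initial states have modulus at most $1$, so do all its states.

**Lemma 4.1** *(Test signal)* Fix $\nu\ge0$ and $\kappa\in(0,1/2)$. There is $c>0$ such that, for all large $L$, there are a signal $r_0,\dots,r_{L-1}$ with $|r_t|\le1$, a number $I\ge c\Psi_\nu(L)$ of banks, and distinct instants $t_1,\dots,t_I\in\{1,\dots,L-1\}$ with the following property. From any initial state with $|\zeta_0|\le1$, bank $h$ satisfies

$$\min_i|\zeta^i_{t_h}|\ge1-\kappa,\qquad\min_i|\zeta^i_{t_{h'}}|\le\kappa\quad(h'\ne h). \tag{12}$$

*Proof.* For $\nu=0$, take one empty bank and $t_1=1$. Below, signals are padded with final zeros to reach length $L$.

**I. Order one.** Choose integers $\gamma\ge\ln(4/\kappa)$ and $\lambda\ge4\gamma/\kappa$, and let $I=\lfloor\log_\lambda(L/(6\gamma))\rfloor$. Bank $h$ has the pole $1-\lambda^{-h}$. The signal starts with $\gamma\lambda^I$ zeros. Then, for $h=1,\dots,I$, it has $\gamma\lambda^h$ ones followed by $\gamma\lambda^{h-1}$ zeros. Let $t_h$ be the instant just after these zeros, so that $t_I\le5\gamma\lambda^I<L$.

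After its own run of ones, bank $h$ has state at least $1-2e^{-\gamma}$. The following zeros multiply it by at least $1-\gamma/\lambda$, which leaves at least $1-\kappa$. Each later test instant is immediately preceded by at least $\gamma\lambda^h$ zeros, so the modulus there is at most $e^{-\gamma}$. Before an earlier test instant there have been at most $2\gamma\lambda^{h-1}$ ones, so the modulus there is at most $e^{-\gamma}+2\gamma/\lambda\le\kappa$.

**II. From order $\nu-2$ to order $\nu$.** Choose an integer $\gamma\ge\kappa^{-1}\ln(4/\kappa)$, and let $T=\lfloor\sqrt{L/(\gamma+1)}\rfloor$. Take the construction of order $\nu-2$ and length $T$, with $I'$ banks.

The new signal has $T$ windows, numbered $j=0,\dots,T-1$, each of length $(\gamma+1)T$. In every window, the old components are zero for $\gamma T$ steps and then replay the old signal. The new component equals $e^{2\pi\mathrm ijt/T}$ throughout window $j$. Bank $(j,h)$ consists of the old bank $h$ and the pole

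$$(1-\kappa/T)\,e^{2\pi\mathrm ij/T}.$$

Its test instant is the copy of $t_h$ in window $j$.

The steady response of the new filter has modulus $1$ in window $j$. Distinct $T$-th roots of unity are at least $4/T$ apart, so in every other window it has modulus at most $\kappa/(4-\kappa)\le\kappa/2$. After $\gamma T$ steps, the transient is at most $2e^{-\kappa\gamma}\le\kappa/2$.

The new filter thus gives the second inequality in (12) at all test instants of the other windows. During the replay in window $j$, its modulus is at least $1-\kappa$, and both inequalities follow from the old construction, which allows any initial state. Finally, $I=TI'\ge cT\Psi_{\nu-2}(T)$, which is at least a constant times $\Psi_\nu(L)$. ∎

**Proof of Theorem 4.1. Preliminaries.** Apply Lemma 4.1 with $L=N$ and $\kappa=1/(6d)$. Let $\chi_t=1$ at the test instants and $\chi_t=0$ elsewhere. The state of the plant has three parts:

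- A known shift register, initially holding $(r_t,\chi_t)$ for $0\le t<N$ and refilled with zeros. Its first cell at time $t$ is $(r_t,\chi_t)$.
- A scalar $\omega$, with $\omega_{t+1}=u_t$ and $\omega_0=0$.
- The state $\zeta$ of a bank (11), driven by the register, with $\zeta_0=0$.

The parameter $\theta=(h,s)$ specifies a bank $h$ and a sign $s=\pm1$. We add one value $\theta_\circ$, for which $\zeta_{t+1}=0$ and $s=0$. Set $K_f=0$ and

$$f_U=|u|-1,\qquad f_X=\sum_{i=1}^d|\zeta^i|+\chi+s\omega-d-\tfrac23 ,$$

where $\chi$ is read from the first cell. In the terminal set, all $\zeta^i$ and all stored $r^i$ have modulus at most $1$, while $\omega$ and all stored $\chi$ have modulus at most $1/3$. The entries of $f_{X_f}$ are these moduli minus their bounds.

The family is finite and every plant is Schur stable. The constraints are convex and hold strictly at the origin. The terminal set is invariant under $u=0$, and $f_X\le0$ on it. This verifies Assumptions 1–4 of [1], with zero disturbance.

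Let the admissible plans be $[-1,1]^N$, put $v_N=0$, and take $w=(r,\chi,\omega,v)$ and $y=(\zeta,\chi,\omega,v)$. The map from $w$ to $y$ is block diagonal, with order $\nu$ and gain at most $1$. The register is empty at time $N$, so all constraints are functions of $y$, with Lipschitz constant at most $\sqrt{d+2}\le\nu+2$. Assumptions 1 and 2 follow.

**Proof of statement (a).** Every distribution used below is supported on

$$\{\theta_\circ\}\cup\{(h,s_h):1\le h\le I\}$$

for some signs $s_1,\dots,s_I$. Choose $v_{t_h-1}=-s_h/3$ for each $h$, and let all other inputs be zero. At time $t_h$, bank $h$ has $f_X\le d+1-\frac13-d-\frac23=0$. By (12), every other bank has

$$f_X\le(d-1+\kappa)+1+\tfrac13-d-\tfrac23<0 .$$

For $\theta_\circ$, we have $f_X\le\frac13-d<0$. At the remaining instants $\chi=\omega=0$, so $f_X<0$. The input and terminal constraints hold as well.

**Proof of statement (b).** Call an index $h$ *wrong* for a plan if $s_hv_{t_h-1}\ge0$. By (12), a wrong index has

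$$g(\mathcal V,(h,s_h))\ge d(1-\kappa)+1-d-\tfrac23=\tfrac16 .$$

We follow the argument of [16]. Put $\epsilon=1-p$, and draw the signs independently and uniformly.

Suppose that $M\le I/(32\epsilon)$. Give mass $8\epsilon/I$ to each $(h,s_h)$ and the rest to $\theta_\circ$. The expected number of scenarios other than $\theta_\circ$ is at most $I/4$. With probability at least $1/2$, at least $I/2$ indices are therefore unseen.

Given the scenarios and the returned plan, the unseen signs are still independent and uniform. With conditional probability at least $1/2$, at least half of the unseen indices are wrong, and these have mass at least $2\epsilon$. The rule thus fails with probability at least $1/4>\beta$ on average over the signs, and hence for some fixed signs.

Suppose instead that $M\le(\ln\beta^{-1})/(6\epsilon)$. Give mass $2\epsilon$ to $(1,s_1)$ and the rest to $\theta_\circ$. For one of the two signs, the index $1$ is unseen and wrong with probability at least

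$$\tfrac12(1-2\epsilon)^M\ge\tfrac12e^{-3\epsilon M}\ge\tfrac12\sqrt\beta>\beta .$$

One of the two cases applies whenever $M\le(I+\ln\beta^{-1})/(38\epsilon)$. Since $I$ is at least a constant times $\Psi_\nu(N)$, the theorem follows. ∎

## 5 Examples

**A plant of fixed dimension.** The shift register can be removed for rules whose plans satisfy (2) with $q=0$ and $M\ge1$. Write $\bar\xi_t=(r_t,\chi_t)\in\mathbb R^{\nu+1}$. Replace the register by a single cell $\xi$, with $\xi_0=\bar\xi_0$, which is loaded at each step from $\nu+1$ additional inputs. Add two autonomous states $\phi_t=4^{-t}$ and $\psi_t=16^{-t}$. For every component $i$ and every $0<\tau<N$, impose the time-invariant convex constraint

$$16^{-N}\,|\xi^i-\bar\xi^i_\tau|\le\psi-2\cdot4^{-\tau}\phi+16^{-\tau}. \tag{13}$$

At time $t$, the right side equals $(4^{-t}-4^{-\tau})^2$. It is zero for $t=\tau$ and at least $9\cdot16^{-N}$ otherwise. Hence (13) holds along a trajectory exactly when $\xi_t=\bar\xi_t$ for all $0<t<N$.

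Add the conditions $|\phi|\le4^{-N}$ and $|\psi|\le16^{-N}$ to the terminal set. There the right side of (13) is at least $7\cdot16^{-N}$, so (13) holds strictly. The proof of Theorem 4.1 now applies to every rule of the stated kind.

This plant has $n=2\nu+4$ states and $\nu+2$ inputs. Its gain, free response and Lipschitz constants are bounded independently of $N$. For plants with such bounds, Theorem 3.1(b) gives an exponent below one for each fixed $n$. The example shows that the best exponent for the scenario FHOCP with hard constraints tends to one as $n$ and $m$ grow.

**Zero tolerance.** The condition $\eta>0$ cannot be dropped, even for $\nu=0$. In the plant of Section 4, delete $\zeta$ and $\chi$, and store $r_t=e^{2\pi\mathrm it/N}$. For $0<h<N$, use

$$f_X=\operatorname{Re}\big(r\,e^{-2\pi\mathrm ih/N}\big)+s\omega-1+\sigma,\qquad\sigma=\tfrac12\big(1-\cos(2\pi/N)\big),$$

and let $f_X=-1$ for $\theta_\circ$. The plan with $v_{h-1}=-s_h\sigma$ and $v_{N-1}=0$ satisfies all constraints, whereas a wrong index has violation at least $\sigma>0$. The proof of statement (b), with $I=N-1$ and $t_h=h$, shows that exact constraint satisfaction requires order $N/(1-p)$ scenarios. At zero tolerance, the linear rate of [1] is therefore the correct one.
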